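# The Linear Decoupling of Collective Matrix Factorization and its Sharp Sample Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Collective matrix factorization recovers several low rank matrices together, so that the entries of one can inform the others. Known guarantees are stated in terms of ranks and incoherence. They do not say how many entries a given collection needs.

In this paper, we show that this number is governed by three linear problems. Every collection splits into a factor, loadings and a sharing structure. Suppose random entries determine each part, at its own sampling rate, when the other two parts are given. We prove that slightly more than the sum of the three rates suffices when no part is given. This holds for every collection with entries in a finite subset of any field, with no incoherence or genericity assumption. For unrestricted entries, a version holds at twice the rate. The bound is within a factor 3 of the rate needed by a learner that is told two of the parts, and within a factor 2 for a single matrix. Both constants are optimal. We also obtain an instance-wise PAC bound, and the exact sample complexity region for random collections with an arbitrary pattern of sharing. The results concern sample size, and our learners are not efficient.

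## Introduction

Collective matrix factorization (CMF) (Singh and Gordon 2008) explains matrices $X_1,\dots,X_m$ with a common set of rows by one shared factor. Building on (Klami, Bouchard, and Tripathi 2014), the partial CMF model of (Lan et al. 2016) allows each matrix a private factor as well:

$$X_t=\bar DP_t+\tilde D_tQ_t. \tag{1}$$

Any two matrices admit this form. That paper therefore asked for a recovery guarantee with no structural assumption, and proposed to get one by decoupling the joint problem into three independent problems, one for each factor in (1).

Its bound does not hold as stated, because the union bound omits the loadings.[^1] The question behind it remains. Does joint recovery decouple into simpler problems, and how much does sharing save on a given collection?

Earlier work answers this only for special classes or up to unspecified factors.

- The collective bounds of (Gunasekar et al. 2015; Alaya and Klopp 2019) assume incoherent or bounded entries.
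- For one $\mu$-incoherent $n\times n$ matrix of rank $r$, the line begun by (Candès and Recht 2009) has reached the order $\mu rn\log n$ (Hariri 2026; Yan et al. 2026). This is optimal for the worst matrix in the class, but can be far from what a given matrix needs.
- Algebraic methods treat generic matrices (Singer and Cucuringu 2010; Király, Theran, and Tomioka 2015; Pimentel-Alarcón, Boston, and Nowak 2016).
- With only a rank bound, one can recover most entries (Srebro, Alon, and Jaakkola 2004; Kelner et al. 2023), at a cost set by the worst matrix of that rank.

In this paper, we prove a decoupling theorem that holds for each individual collection. We start from the fact that any collection can be written as

$$X_t=DB_tA_t. \tag{2}$$

Here the *factor* $D$ is a basis of the joint column space, the *loading* $A_t$ is a basis of the row space of $X_t$, and the *sharing structure* $B_t$ locates $X_t$ inside the joint space. Finding one of these parts from the other two is a linear problem. We show that the sampling rates of the three linear problems add up to a sufficient rate for the nonlinear one.

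Two consequences have exact leading constants. Every matrix in general position, with superlogarithmic rank and entries of polynomial bit length, can be recovered from $1+o(1)$ times as many random entries as it has degrees of freedom. For random collections, the achievable sample sizes form an explicit polyhedron, like the region of (Slepian and Wolf 1973) in distributed compression.

Technically, we compare two ways of sampling. If whole rows and columns are revealed, recovery reduces to linear algebra, as in the skeleton decomposition (Goreinov, Tyrtyshnikov, and Zamarashkin 1997). Since entropy is submodular, scattered entries carry at least as much information as whole rows and columns sampled at the same rate. This is true under every prior, so the minimax theorem gives one learner with a guarantee for every instance. The submodular inequality is known (Feige, Mirrokni, and Vondrák 2011). To our knowledge, its use for matrix recovery is new.

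Section two fixes notation and section three states the results. Section four proves them, section five comments on implementation, and section six concludes.

[^1]: Take $n=2$, let every column of both matrices be $(1,0)^\top$, and use one shared vector and no private ones. Sample $p_t^{1/3}$ entries of $X_t$, where its width $p_t$ tends to infinity. With probability tending to one no column is sampled twice, so the factor $(1,1)^\top$ is consistent. Its error is $1/2$, while the stated bound tends to zero.

## Preliminaries

Let $\mathbb F$ be any field. A *collection* is a matrix $X=[X_1,\dots,X_m]$ with $X_t\in\mathbb F^{n\times p_t}$. Put $p=\sum_tp_t$, $N=np$ and $\mathcal I=[n]\times[p]$. The *ranks* of $X$ are $R=rank(X)$ and $r_t=rank(X_t)$. For $m=2$ they carry the same information as the dimensions in (1), where the largest shared dimension is $r_1+r_2-R$.

We write $col$ and $row$ for column and row spaces, and $X_\upsilon$ for the entries indexed by $\upsilon\subseteq\mathcal I$. Entropy $H$ and $\log$ are to base 2.

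**Definition 1.** *The factor, loading and sharing spaces of $X$ are the following linear spaces of collections:*

$$\begin{aligned}
\mathcal L_1&=\{Y;\ row(Y)\subseteq row(X)\},\\
\mathcal L_2&=\{Y;\ col(Y_t)\subseteq col(X_t)\text{ for all }t\},\\
\mathcal L_3&=\{Y;\ col(Y_t)\subseteq col(X)\text{ and }row(Y_t)\subseteq row(X_t)\text{ for all }t\}.
\end{aligned}$$

*We also put $\mathcal L_0=\{Y;\ row(Y_t)\subseteq row(X_t)\text{ for all }t\}$.*

The first three spaces arise from (2) by varying $D$, the $A_t$'s and the $B_t$'s, respectively. The space $\mathcal L_0$ is the factor space when each matrix is treated separately. It contains $\mathcal L_1$ and $\mathcal L_3$, and equals $\mathcal L_1$ when $m=1$.

For a linear space $\mathcal L$ of collections, define the *deficiency*

$$def(\mathcal L,\upsilon)=\dim\{Y\in\mathcal L;\ Y_\upsilon=0\}.$$

We say $\upsilon$ *solves* $\mathcal L$ if the deficiency is zero. It leaves a position $e$ *open* in $\mathcal L$ if some $Y\in\mathcal L$ has $Y_\upsilon=0$ and $Y_e\ne0$.

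**Fact 2.** *Suppose $\upsilon$ does not solve $\mathcal L_s$ for some $s\in\{1,2,3\}$. Then another collection, with no larger ranks, agrees with $X$ on $\upsilon$. If $\mathbb F$ is finite and the target is uniform in $\mathcal L_s$, then even a learner that is told $\mathcal L_s$ errs at each open position with probability at least $1/2$.*

Indeed, $\mathcal L_s$ contains $X$, and none of its members has larger ranks. Under the uniform law, an open entry is uniform in $\mathbb F$ given the sample.

### Notions related to learning

A *rate* is a vector $\lambda\in[0,\infty)^{\mathcal I}$. A *sample at rate $\lambda$* contains each position $e$ independently with probability $1-\exp(-\lambda_e)$. Rates add when independent samples are united. A *learner* is a possibly randomized map from $(\upsilon,X_\upsilon)$ to an estimate $\hat X$.

**Definition 3.** *A split is a triple of rates $(a^1,a^2,a^3)$ such that $a^1$ is constant on each column and $a^2$ is constant on each row of each $X_t$. Its sum is $\lambda=a^1+a^2+a^3$.*

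Rates that are constant on each $X_t$ always qualify. For $s=1,2,3$, let $f_s$ be the probability that a sample at rate $a^s$ fails to solve $\mathcal L_s$. Let $f_0$ be the same probability for $\mathcal L_0$ at rate $a^1$. Put

$$f(X)=f_1+f_2+\min\{f_0,f_3\}.$$

For approximate recovery, let $\Lambda=\sum_e\lambda_e>0$ and define

$$er(\hat X)=\frac1\Lambda\sum_e\lambda_e\mathbf 1\{\hat X_e\ne X_e\}.$$

Under uniform sampling this is the fraction of wrong entries. Its linear counterpart is

$$\epsilon(X)=\sum_{s=1}^3\frac1\Lambda\sum_e\lambda_e\Pr\{\text{a sample at rate }a^s\text{ leaves }e\text{ open in }\mathcal L_s\}.$$

Throughout, $\Sigma\subseteq\mathbb F$ is an alphabet of size $d\ge2$. Examples are a finite field, a set of ratings, or the rationals of bounded bit length.

## Main Result

**Theorem 4.** *Fix a split with sum $\lambda$, and let $0<\gamma\le1$.*

*(a) There is a learner that, given the ranks and a sample at rate $(1+\gamma)\lambda$, satisfies*

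$$\Pr\{\hat X\ne X\}\le\frac{3\log d}{\gamma}\,f(X)\qquad\text{for every }X\in\Sigma^{n\times p}. \tag{3}$$

*For each $\delta\in(0,1)$, there is also a learner that is not given the ranks and fails with probability at most $\delta+\frac3\gamma f(X)\log\frac{2d(m+1)}\delta$.*

*(b) For each $\epsilon\in(0,1)$, there is a learner that, given only a sample at rate $(1+\gamma)\lambda$, satisfies*

$$\mathbb E\,er(\hat X)\le\frac{3\epsilon}{\gamma}\log\frac{3d}{\epsilon}\qquad\text{for every }X\in\Sigma^{n\times p}\text{ with }\epsilon(X)\le\epsilon. \tag{4}$$

*(c) There is a learner that, given the ranks and a sample at rate $2\lambda$, satisfies*

$$\Pr\{\hat X\ne X\}\le N\log(2n)\,f(X)\qquad\text{for every }X\in\mathbb F^{n\times p}.$$

In each part, one learner serves all collections. The factor in (3) involves no dimension, rank, coherence or condition number. Part (b) remains useful when a few isolated entries make exact recovery impossible.

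With the equal split, (3) says that roughly three times the rate needed for the linear problems is enough for the joint problem. By Fact 2, a sample that identifies $X$ among collections of no larger ranks must solve all three. Proposition 12 shows that the constant 3 cannot be lowered.

The theorem also describes transfer. Since $f_1\le f_0$, we have $f(X)\le2f_0+f_2$ even when $a^3=0$. Thus rates that solve the linear problems of each matrix separately also suffice jointly. The gain from sharing is that $\mathcal L_0$ shrinks to $\mathcal L_1$, and its price is the sharing problem $\mathcal L_3$. This price can be real. If $X_1$ is fully observed and $X_2$ is one nonzero column in its span, one nonzero entry of $X_2$ solves $\mathcal L_1$ and $\mathcal L_2$, but $r_1$ entries are needed to identify $X_2$.

For a single matrix the sharing problem disappears.

**Corollary 5.** *Let $m=1$, and let the rank $r$ be given.*

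*(a) Let $a^1,a^2$ be constant rates. At rate $(1+\gamma)^2(a^1+a^2)$, one learner recovers every $X\in\Sigma^{n\times p}$ that has $f_1,f_2\le1/2$, except with probability $3\gamma^{-1}(2n^{-\gamma}+p^{-\gamma})\log d$.*

*(b) Suppose $r/\log N\to\infty$, $r\le\min\{n,p\}/2$ and $\log d\le N^{O(1)}$. From a uniform sample of expected size*

$$(1+o(1))\,r(n+p-r),$$

*one learner recovers, with probability $1-o(1)$, every rank $r$ matrix in $\Sigma^{n\times p}$ in which any $r$ rows and any $r$ columns are independent.*

The matrices in (b) may be almost maximally coherent, in which case the bound $\mu rn\log n$ is vacuous.

Our last result gives the exact value of sharing for any number of matrices. Fix $B_t\in\mathbb F_d^{R\times r_t}$ of rank $r_t$, whose columns together span $\mathbb F_d^R$. For $S\subseteq[m]$ put

$$\rho(S)=rank([B_t]_{t\in S}),\qquad U(S)=n\big(R-\rho([m]\setminus S)\big)+\sum_{t\in S}r_tp_t.$$

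**Theorem 6.** *Let $X_t=DB_tA_t$, with $D$ and the $A_t$'s independent and uniform over $\mathbb F_d$. Sample $X_t$ at the constant rate $s_t/(np_t)$. Suppose $N\to\infty$ with $p_t\ge n$, $R=o(n)$, $\min_tr_t/\log N\to\infty$ and $\log d\le N$. Fix $\gamma\in(0,1)$.*

*(a) If $\sum_{t\in S}s_t\ge(1+\gamma)U(S)$ for every $S$, then a learner that is given the function $\rho$ recovers $X$ with probability $1-o(1)$.*

*(b) If $\sum_{t\in S}s_t\le(1-\gamma)U(S)$ for some nonempty $S$, then every learner succeeds with probability $o(1)$, even if it is given the $B_t$'s.*

For two matrices with shared dimension $c$ and private dimensions $k_1,k_2$, the region is

$$s_t\ge nk_t+r_tp_t\quad(t=1,2),\qquad s_1+s_2\ge n(c+k_1+k_2)+r_1p_1+r_2p_2.$$

Sharing therefore saves $nc$ entries to leading order, and the saving can be divided between the matrices in any proportion.

With three matrices there are savings that (1) cannot express. Three $r$-dimensional subspaces of a $2r$-dimensional space may meet pairwise in zero. No factor is then shared, yet joint recovery saves $nr$ entries.

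## Justification of the Main Result

We first compare scattered entries with whole rows and columns, and bound what the latter leave unknown. We then prove the three parts of Theorem 4. Finally, we identify the optimal rates.

### Comparing two ways of sampling

Given a split, draw the following sets independently:

- a set $J$ of columns of $X$, each with probability $1-\exp(-a^1)$;
- for each $t$, a set $I_t$ of rows of $X_t$, each with probability $1-\exp(-a^2)$;
- a sample $K$ at rate $a^3$.

Here $a^1$ and $a^2$ denote their values on the column or row in question. The *cross* $\omega\subseteq\mathcal I$ is the union of the chosen columns, the chosen rows and $K$.

A set function $F$ is *submodular* if $F(T\cup\{e\})-F(T)$ does not increase as $T$ grows within $\mathcal I\setminus\{e\}$. We use two standard examples. One is $T\mapsto H(X_T)$ for a finitely supported random $X$. The other is $T\mapsto-def(\mathcal L,T)$, which differs by a constant from the rank of the coordinate functionals indexed by $T$.

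The next lemma iterates the sampling inequality of (Feige, Mirrokni, and Vondrák 2011).

**Lemma 7.** *Let $\omega$ be the cross of a split, and let $\upsilon$ be a sample at the sum of its rates. Then $\mathbb EF(\upsilon)\ge\mathbb EF(\omega)$ for every submodular $F$.*

*Proof.* Fix a set $T$ and a block $G=\{e_1,\dots,e_k\}$, and write $G_l=\{e_1,\dots,e_l\}$. Let $G'$ contain each element of $G$ independently with probability $q$. Add the elements of $G'$ to $T$ in order. By submodularity,

$$F(T\cup G')-F(T)\ge\sum_l\mathbf 1\{e_l\in G'\}\big(F(T\cup G_l)-F(T\cup G_{l-1})\big).$$

Taking expectations gives

$$\mathbb EF(T\cup G')\ge qF(T\cup G)+(1-q)F(T).$$

So replacing one coin for the whole block by independent coins for its elements cannot decrease $\mathbb EF$. Make this replacement for each column and each row in turn, conditioning on all other coins. The result is a union of independent samples at rates $a^1$, $a^2$ and $a^3$. ∎

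### Bounding the uncertainty left by a cross

Let $u_0$ be $R$ minus the rank of the columns $J$. Let $u_t$ be $r_t$ minus the rank of the rows $I_t$ of $X_t$. Define

$$\Delta(X)=nu_0+\sum_{t=1}^mp_tu_t+def(\mathcal L_3,\omega).$$

**Lemma 8.** *Fix $J$, the $I_t$'s and $K$. If $X$ is a random member of $\Sigma^{n\times p}$ and $u=(u_0,\dots,u_m)$, then*

$$H(X\mid X_\omega,u)\le\log d\cdot\mathbb E\Delta(X).$$

*Proof.* We describe $X$ to a reader who knows $X_\omega$ and $u$.

First write $u_0$ columns of $X$ that span $col(X)$ together with the columns $J$. Then, for each $t$, write $u_t$ rows of $X_t$ that span $row(X_t)$ together with the rows $I_t$. Their indices are not needed. The reader now knows $col(X)$ and every $row(X_t)$, and hence knows $\mathcal L_3$.

The members of $\mathcal L_3$ that agree with $X_\omega$ form an affine space of dimension $g=def(\mathcal L_3,\omega)$. Write the entries of $X$ at the lexicographically first $g$ positions that parametrize this space.

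The description determines $X$ and has $\Delta(X)$ symbols from $\Sigma$. The reader knows where it ends, so the code is prefix-free. The entropy is therefore at most $\log d$ times its expected length. ∎

We now average over the cross, with $X$ fixed. Let $\phi_s$ be the expected deficiency of $\mathcal L_s$ at rate $a^s$, where $a^0:=a^1$.

**Lemma 9.** *We have $\mathbb E\Delta(X)\le\phi_1+\phi_2+\min\{\phi_0,\phi_3\}$ and $\Pr\{\Delta(X)>0\}\le f(X)$.*

*Proof.* The space $\mathcal L_1$ is a direct sum of $n$ copies of $row(X)$, one for each row. At rate $a^1$, the sampled positions of each row have the law of $J$, so the deficiency of each copy has the law of $u_0$. Hence $\phi_1=n\,\mathbb Eu_0$ and $\Pr\{u_0>0\}\le f_1$.

The same argument on columns gives $\phi_2=\sum_tp_t\,\mathbb Eu_t$. Looking at one column of each $X_t$ gives $\Pr\{u_t>0\text{ for some }t\ge1\}\le f_2$.

Finally, $def(\mathcal L_3,\omega)$ is at most $def(\mathcal L_3,K)$, which has mean $\phi_3$ and is positive with probability $f_3$. Since $\mathcal L_3\subseteq\mathcal L_0$, it is also at most $def(\mathcal L_0,[n]\times J)$. By the argument used for $\mathcal L_1$, the latter has mean $\phi_0$ and is positive with probability at most $f_0$. ∎

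A linear problem might fail rarely but have a large deficiency when it does. A slightly higher rate removes this possibility.

**Lemma 10.** *Suppose a sample at rate $a$ fails to solve a linear space $\mathcal L$ with probability $f<1$. Then at rate $(1+\gamma)a$ the expected deficiency is at most $\dfrac{f}{(1-f)\ln(1+\gamma)}$.*

*Proof.* We may assume $\mathcal L\neq\{0\}$. Let $Z_s$ be the deficiency of a sample $\upsilon$ at rate $sa$, and let $\phi(s)=\mathbb EZ_s>0$. Put $q_e=1-\exp(-sa_e)$.

The difference $def(\mathcal L,\upsilon\setminus\{e\})-def(\mathcal L,\upsilon\cup\{e\})$ is 0 or 1. Call its mean $\pi_e$. Differentiating gives

$$\phi'(s)=-\sum_ea_e(1-q_e)\pi_e.$$

The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of its expected variances in each variable (Boucheron, Lugosi, and Massart 2013). Since $q_e\le sa_e$, it gives

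$$\operatorname{Var}Z_s\le\sum_eq_e(1-q_e)\pi_e\le-s\phi'(s).$$

For $s\ge1$ we have $\Pr\{Z_s>0\}\le f$, so Cauchy–Schwarz gives $\phi^2\le f\cdot(\operatorname{Var}Z_s+\phi^2)$. Together these inequalities yield

$$\Big(\frac1\phi\Big)'\ge\frac{1-f}{fs}.$$

Integrating from 1 to $1+\gamma$ proves the lemma. ∎

### Bounding the error of exact recovery

We pass from priors to individual collections as follows.

**Lemma 11.** *Let $\mathcal X$ be a finite set of collections and let $b:\mathcal X\to\mathbb R$. Suppose that under every prior on $\mathcal X$, the cross of a split satisfies $\mathbb E_\omega H(X\mid X_\omega)\le\mathbb Eb(X)$. Then some learner, sampling at the sum of the split, fails on each $X\in\mathcal X$ with probability at most $b(X)$.*

*Proof.* Fix a prior. We have $H(X\mid X_T)=H(X)-H(X_T)$, so Lemma 7 gives

$$\mathbb E_\upsilon H(X\mid X_\upsilon)\le\mathbb E_\omega H(X\mid X_\omega)\le\mathbb Eb(X).$$

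The learner that returns a posterior mode errs only when the truth has posterior probability at most $1/2$. Its error probability is therefore at most $\mathbb E_\upsilon H(X\mid X_\upsilon)$.

Consider the finite zero-sum game in which one player chooses $X\in\mathcal X$ and the other chooses a deterministic learner with values in $\mathcal X$. The payoff is $\Pr\{\hat X\ne X\}-b(X)$. Every mixed strategy of the first player has a response with payoff at most zero. By von Neumann's minimax theorem, one mixed strategy of the second player has payoff at most zero against every $X$. ∎

*Proof of Theorem 4(a).* Multiply the split by $1+\gamma$, and let $\mathcal X$ consist of the collections over $\Sigma$ with the given ranks. On this set, $u$ is a function of $X_\omega$. Lemmas 8 and 11 give a learner that fails with probability at most $\log d\cdot\mathbb E\Delta(X)$.

If $f(X)\ge1/3$, then (3) is trivial. Otherwise Lemmas 9 and 10, with $\ln(1+\gamma)\ge\gamma\ln2$, give $\mathbb E\Delta(X)\le3f(X)/\gamma$. This proves (3).

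If the ranks are not given, take $\mathcal X=\Sigma^{n\times p}$ and add $H(u)$ to the bound of Lemma 8. Bound $H(u)$ by its cross-entropy against independent geometric variables with law $(1-\beta)\beta^k$, where $\beta=\delta/(2m+2)$. Since $-\log(1-\beta)\le2\beta$ and $\sum_{t\ge0}u_t\le\Delta(X)$,

$$H(u)\le\delta+\log(1/\beta)\,\mathbb E\Delta(X).$$

The rest of the argument is unchanged. ∎

*Proof of Theorem 4(c).* The learner turns its sample into two independent samples $\upsilon,\upsilon'$ at rate $\lambda$, by drawing them from their conditional law given their union. The first will reduce the candidates to a finite list.

Over the algebraic closure of $\mathbb F$, let $\mathcal V$ be the set of $Y$ with $rank(Y)\le R$ and $rank(Y_t)\le r_t$ for all $t$. It is defined by minors of degree at most $n$. The common kernel of their differentials at $X$ is

$$\mathcal T=\{Z;\ Z\ker X\subseteq col(X),\ \ Z_t\ker X_t\subseteq col(X_t)\text{ for all }t\}.$$

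This is seen for each rank condition by changing bases so that the matrix is $\operatorname{diag}(I,0)$.

We claim that $\Delta(X)=0$ implies $def(\mathcal T,\omega)=0$. Let $Z\in\mathcal T$ vanish on $\omega$. Each column of $X$ is a combination of the columns $J$. Applying $Z$ to the resulting vector of $\ker X$ shows that the corresponding column of $Z$ lies in $col(X)$.

The condition on $Z_t$ says that $y^\top Z_tx=0$ for all left and right null vectors $y,x$ of $X_t$, so it is symmetric under transposition. The same argument with $I_t$ thus puts every row of $Z_t$ in $row(X_t)$. Hence $Z\in\mathcal L_3$, which forces $Z=0$ and proves the claim.

Since $\dim\mathcal T\le N$, Lemmas 7 and 9 give

$$\Pr\{def(\mathcal T,\upsilon)>0\}\le\mathbb E\,def(\mathcal T,\upsilon)\le\mathbb E\,def(\mathcal T,\omega)\le Nf(X).$$

When this deficiency is zero, the Jacobian criterion makes $X$ an isolated point of $\{Y\in\mathcal V;\ Y_\upsilon=X_\upsilon\}$. By Bézout's inequality, a system of polynomials of degree at most $n$ in $N$ variables has at most $n^N$ isolated zeros (Fulton 1998). Let $\mathcal X$ be the list of those isolated points that have entries in $\mathbb F$ and exactly the given ranks.

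For $Y\in\mathcal X$, the entries on a fresh cross reveal whether $\Delta(Y)=0$, and in that case they determine $Y$. So Lemma 11 applies with $b(Y)=N\log n\cdot f(Y)$. Run the resulting learner on $\upsilon'$ and add the two failure probabilities. ∎

### Bounding the error of approximate recovery

*Proof of Theorem 4(b).* By the minimax argument of Lemma 11, it suffices to achieve (4) on average under each prior on $\{X\in\Sigma^{n\times p};\ \epsilon(X)\le\epsilon\}$. Fix such a prior, and predict each entry by its posterior mode.

Let $G(s)=\mathbb EH(X_\upsilon)$ for $\upsilon$ at rate $s\lambda$. As in the area theorem of coding theory (Ashikhmin, Kramer, and ten Brink 2004), differentiation gives

$$G'(s)=\sum_e\lambda_e\,\mathbb EH(X_e\mid X_\upsilon).$$

This is nonincreasing in $s$, and $\Lambda\,\mathbb E\,er(\hat X)\le G'(1+\gamma)$.

Let $\upsilon'$ be a sample at rate $(1+\gamma)\lambda$, independent of the cross $\omega$ of the given split. Lemma 7 gives $G(1)\ge\mathbb EH(X_\omega)$. Therefore

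$$\gamma\Lambda\,\mathbb E\,er(\hat X)\le G(1+\gamma)-G(1)\le\mathbb EH(X_{\upsilon'})-\mathbb EH(X_\omega)\le\mathbb EH(X_{\upsilon'}\mid X_\omega). \tag{5}$$

It remains to describe $X_{\upsilon'}$ given $X_\omega$. Let $V$ be the span of the columns $J$, and let $W_t$ be the span of the rows $I_t$ of $X_t$. Call a position of $X_t$ *good* if its column lies in $V$ and its row lies in $W_t$. Call it *bad* otherwise.

The two conditions fail with exactly the probabilities that the position is left open in $\mathcal L_1$ and in $\mathcal L_2$. Hence the probabilities $\beta_e$ of being bad satisfy $\sum_e\lambda_e\beta_e\le\Lambda\epsilon$.

The reader knows the space

$$\mathcal L'=\{Y;\ col(Y_t)\subseteq V,\ row(Y_t)\subseteq W_t\text{ for all }t\}\subseteq\mathcal L_3.$$

The good positions of $X_t$ form a submatrix whose columns lie in the restriction of $V$ and whose rows lie in the restriction of $W_t$. This submatrix thus lies in the tensor product of the two restrictions, which is the restriction of $V\otimes W_t$. So some member of $\mathcal L'$ agrees with $X$ at all good positions.

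The description has three parts.

1. Mark the bad positions of $\upsilon'\cup K$. A position $e$ lies in this set with probability at most $3\lambda_e$, independently of $X$, $J$ and the $I_t$'s. Binary entropy is at most the concave increasing function $x\log(3/x)$ on $[0,1]$. The marks therefore cost at most $3\Lambda\epsilon\log(3/\epsilon)$ bits on average.
2. Write the entries at the bad positions of $\upsilon'$.
3. Go through the good positions of $\upsilon'$ in order. Write an entry only if its coordinate functional on $\mathcal L'$ is outside the span of those of the good positions of $K$ and the earlier good positions. The reader can compute the other entries.

If the bad positions of $K$ were also counted in that span, part 3 would write only entries that $K$ leaves open in $\mathcal L'$. Those are also open in $\mathcal L_3$. Omitting each bad position of $K$ adds at most one entry. So parts 2 and 3 use at most

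$$\#\{\text{bad }e\in\upsilon'\}+\#\{\text{bad }e\in K\}+\#\{e\in\upsilon'\text{ left open by }K\text{ in }\mathcal L_3\}$$

symbols. This has mean at most $3\Lambda\epsilon$. The right side of (5) is therefore at most $3\Lambda\epsilon\log(3d/\epsilon)$, which proves (4). ∎

### Identifying the optimal rates

*Proof of Corollary 5.* Take $a^3=0$, so that $f(X)\le2f_1+f_2$.

(a) Rows are sampled independently, so $f_1\le1/2$ implies that each row fails with probability at most $1/n$. Failure is an increasing event in the set of unsampled positions.

If an increasing event has probability $P(x)$ at density $x$, then $P(x^s)\le P(x)^s$ for $s\ge1$ (Grimmett 1999, Theorem 2.38). At rate $(1+\gamma)a^1$, the factor problem therefore fails with probability at most $n\cdot n^{-1-\gamma}$. Likewise, at rate $(1+\gamma)a^2$ the loading problem fails with probability at most $p^{-\gamma}$. Now apply (3).

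(b) Choose $a^1,a^2$ with sampling probabilities $q_1=(1+\gamma)r/p$ and $q_2=(1+\gamma)r/n$. The factor problem is solved once every row has $r$ sampled entries, and the loading problem once every column does. The Chernoff bound gives $f(X)\le3N\exp(-\Omega(\gamma^2r))$.

The sample used in (3) has expected size

$$N\Big(1-\big((1-q_1)(1-q_2)\big)^{1+\gamma}\Big)\le(1+\gamma)N(q_1+q_2-q_1q_2)\le(1+\gamma)^2r(n+p-r).$$

Let $\gamma\to0$ slowly. ∎

*Proof of Theorem 6(a).* Put

$$x_t=\min\Big\{R,\ \frac1n\Big(\frac{s_t}{1+\gamma}-r_tp_t\Big)\Big\}.$$

The hypothesis gives $x_t\ge0$ and

$$\sum_{t\in S}x_t\ge R-\rho([m]\setminus S)\quad\text{for all }S. \tag{6}$$

Choose $\eta\to0$ so slowly that $R/n=o(\eta)$ and $\eta^3\min_tr_t/\log N\to\infty$. On $X_t$, use the split

$$a^1=\frac{(1+\eta)(x_t+\eta r_t)}{p_t},\qquad a^2=\frac{(1+\eta)^2r_t}{n},\qquad a^3=\frac{\eta r_t}{n}.$$

All three rates are $o(\eta)$. Since $p_t\ge n$, their sum times $1+\gamma/2$ is eventually below the available rate, and the learner can discard the excess at random. Call a probability *negligible* if it is smaller than every fixed power of $1/N$. By (3), it suffices to show that the averages of $f_1,f_2,f_3$ over $X$ are negligible.

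A uniform vector in $\mathbb F_d^k$ has at most $k/10$ nonzero coordinates with probability at most $2^{k/2}d^{-0.9k}\le d^{-0.4k}$. Take a union bound over coefficient vectors. Outside a negligible event, every nontrivial combination of the columns of $D$, or of the rows of an $A_t$, has more than a tenth of its coordinates nonzero. In particular, $X$ has ranks $R$ and $r_t$.

*The factor problem.* By the Chernoff bound, outside a negligible event each row has at least $x_t+\eta r_t$ sampled entries in each $X_t$. The corresponding columns of $B_tA_t$ are independent and uniform in $col(B_t)$. We need them to span $\mathbb F_d^R$.

For a nonzero functional $\xi$, let $S=\{t;\ \xi B_t\ne0\}$. At most $d^{R-\rho([m]\setminus S)}$ functionals have a given $S$. Each annihilates all the sampled columns with probability at most $d^{-\sum_{t\in S}(x_t+\eta r_t)}$. By (6), the row fails with probability at most

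$$\sum_{S\ne\emptyset}\prod_{t\in S}2^{-\eta r_t}=\prod_t(1+2^{-\eta r_t})-1.$$

This remains negligible after summing over rows.

*The loading problem.* Outside a negligible event, each column of $X_t$ has at least $(1+\eta)r_t$ sampled entries. The corresponding rows of $DB_t$ are independent and uniform. They fail to span $\mathbb F_d^{r_t}$ with probability at most $2^{-\eta r_t}$.

*The sharing problem.* A nonzero matrix of the form $DBA_t$ has at least $np_t/100$ nonzero entries. Generate the sample of $X_t$ by a Poisson number of uniform draws with mean $\eta r_tp_t$. While the deficiency in this matrix is positive, each draw lowers it with probability at least $1/100$. It starts at $Rr_t=o(\eta r_tp_t)$, so it reaches zero outside a negligible event. ∎

*Proof of Theorem 6(b).* Condition on the sampled positions, on the learner's randomness, and on $DB_t$ and $A_t$ for $t\notin S$. Then $(D,(A_t)_{t\in S})$ is uniform on a set of size $d^{U(S)}$.

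A collection with $rank(X_t)=r_t$ for all $t$ arises from at most $d^{\sum_{t\in S}r_t^2}$ points of this set. Indeed, each $A_t$ is a basis of $row(X_t)$, and these bases determine every $DB_t$ and hence $D$.

If $M$ entries are sampled from the matrices in $S$, the learner has at most $d^M$ possible inputs. So the probability that it succeeds and all $X_t$ have rank $r_t$ is at most

$$d^{\,M+\sum_{t\in S}r_t^2-U(S)}.$$

With probability $1-o(1)$, the ranks are as stated and $M\le(1-\gamma/2)U(S)$. Since $\sum_{t\in S}r_t^2=o(U(S))$, the claim follows. ∎

Finally, the rates of the linear problems do have to be added.

**Proposition 12.** *There are random collections and constant rates $\lambda_0$ with the following property for every fixed $\gamma\in(0,1)$. All three linear problems are solved at rate $(1+\gamma)\lambda_0$ with probability $1-o(1)$, but every learner at rate $(3-\gamma)\lambda_0$ succeeds with probability $o(1)$. For $m=1$, the same holds with 2 in place of 3.*

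*Proof.* For $m=1$, use Theorem 6 and its proof with $p=n$ and $\lambda_0=r/n$, noting that $\mathcal L_3\subseteq\mathcal L_1$.

For the general case, let $k\to\infty$ and take

$$r_t=k,\quad R=p_t=k^2,\quad m=k^3,\quad n=k^4,\quad d=2^k,\quad\lambda_0=k/n.$$

Draw all parts of (2) uniformly over $\mathbb F_d$. At rate $(1+\gamma)\lambda_0$, the Chernoff bound gives the following with probability $1-o(1)$.

- Every row is sampled in at least $R$ different matrices.
- In each $X_t$, one can select $k$ sampled entries per column, with all $k^3$ selected entries in different rows. Select them column by column, since only $o(n)$ rows are ever excluded.

The linear problems now consist of polynomially many systems, each with a square subsystem whose determinant is a nonzero polynomial in the entries of (2). This is immediate for the factor and loading problems. For the sharing problem, specialize the rows of $D$ selected in column $j$ to the unit vectors numbered $j,\dots,j+k-1$ modulo $R$. Each row of the unknown $B_t$ is then tested against $k$ different columns of $A_t$.

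The determinants have degree $k^{O(1)}$. By the Schwartz–Zippel lemma, they are all nonzero with probability $1-k^{O(1)}2^{-k}$.

On the other hand, (2) has $3k^6$ free entries. A collection with the stated ranks arises from at most $d^{R^2+mk^2}=d^{o(k^6)}$ choices of them. A sample at rate $(3-\gamma)\lambda_0$ has at most $(3-\gamma/2)k^6$ entries with probability $1-o(1)$. The counting argument of Theorem 6(b) completes the proof. ∎

## Implementation

Over a finite alphabet, the learners of Theorem 4 are optimal strategies of finite games. They can be computed by linear programming before any entry is seen. The programs are far too large for practical use, and we report no simulation. The cross appears only in the analysis, as the learners see only scattered entries.

The guarantee itself is easy to evaluate. For a given collection and sampling plan, $f(X)$ and $\epsilon(X)$ can be estimated by drawing samples and running Gaussian elimination.

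## Conclusion

We showed that recovering a collection of matrices costs essentially no more than recovering its factor, its loadings and its sharing structure, each with the other two known. The bound holds instance by instance, its constants are optimal, and it gives the exact value of sharing for random collections.

Three questions remain open. We do not know whether every consistent learner of minimum rank succeeds within a constant factor of these rates. We do not know whether the doubling of the rate in Theorem 4(c) is needed. It also remains to decide when the rates can be reached in polynomial time.
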